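\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,noend]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathbb W}
\newcommand{\nbf}{\medskip\noindent\textbf}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{Time-Optimal Safe Policy Updates for Constrained Linear Systems:\\ Exact Rates and Traps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A linear system with bounded disturbances and hard constraints is running a safe policy. How long does it take to hand control to another safe policy, if a margin $\epsilon$ is reserved for the update? Safe learning algorithms vary the policy slowly and take order $1/\epsilon$ stages. We study the optimal time over all causal controllers. To each safe policy we attach a closed subset of $(0,\infty)$, its spectrum. Leaving the policy for a strictly safe one takes $(1/\log\rho_++o(1))\log(1/\epsilon)$ stages, where $\rho_+$ is the first spectral point above $1$. The last spectral point below $1$ gives the time to enter it. We also characterize when no margin is needed. Some policies, including optimal safe LQR gains, can be entered without a margin but cannot be left. For nondegenerate linear policies, the spectrum is given by a small linear program.
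\end{abstract}

\section{Introduction}

A learning controller must replace its policy from time to time. Under hard constraints this is delicate, because the new policy inherits the state left by the old one. Two policies can each be safe for all disturbances while a direct switch between them is not.

\citet{li2021safe} address this in adaptive constrained LQR with their SafeTransit algorithm. It tightens the constraints by a margin $\epsilon$, moves the old policy to an intermediate policy in steps of size $O(\epsilon)$, and then moves on to the new policy in the same way. Each leg takes order $1/\epsilon$ stages. We ask how much of this price is due to the method. \emph{What is the least time in which each leg can be completed, and when is a margin needed at all?}

\nbf{Our contributions.} We define the spectrum $\Sigma(\pi)\subset(0,\infty)$ of a safe policy $\pi$. Roughly, it is the set of exponential rates at which no perturbation of $\pi$ can build up slack. Let $\rho_-<1<\rho_+$ be its points nearest to $1$. Our main result (Theorem~\ref{thm:rate}) is that the optimal times to leave $\pi$ for a strictly safe policy, and to enter $\pi$ from one, are
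\[
\Big(\frac1{\log\rho_+}+o(1)\Big)\log\frac1\epsilon
\qquad\text{and}\qquad
\Big(\frac1{\log(1/\rho_-)}+o(1)\Big)\log\frac1\epsilon .
\]
This holds in every dimension and for linear and nonlinear policies. The lower bounds apply to all causal controllers. The upper bounds come from an algorithm that slowly varies the \emph{growth rate} of the slack.

Further, we give a necessary and sufficient condition for finite-time transit with no margin (Theorem~\ref{thm:zero}). For nondegenerate linear policies, this condition is purely spectral, and the spectrum is described by a small linear program (Theorem~\ref{thm:test}). It is empty unless some worst-case disturbance sequence is eventually periodic.

Lastly, we identify when order $1/\epsilon$ is unavoidable. We prove a non-asymptotic bound that is tight in the worst case (Theorem~\ref{thm:uniform}). We also compute the exact coefficient of $1/\epsilon$ for every pair of safe policies, without assuming strict feasibility (Theorem~\ref{thm:slow}).

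\nbf{Related work.} \textit{Safe online and adaptive control.} \citet{dean2019safely} point out the difficulty of updating a safe controller. Slow variation was introduced for this purpose by \citet{li2021online}. It was extended to uncertain models by \citet{li2021safe} and to convex constraints by \citet{jiang2025}. Later work obtains $\tilde O(\sqrt T)$ regret for scalar systems \citep{schiffer2025} and under chance constraints \citep{hutchinson2026}. We know of no earlier characterization of the optimal transit time.

\textit{Backward reachable sets.} The closest quantitative result is due to \citet{liu2022}, extending \citet{cwikel1986}. Under an interiority condition, the backward reachable sets of a robust controlled invariant set converge exponentially to the maximal one. Theorem~\ref{thm:uniform} rests on the same convexity mechanism, and Example~\ref{ex:trap} uses the boundary effect seen in their scalar example. Their theorem is an upper bound and does not identify the true exponent. Our contribution is the exact exponent for each policy, in both directions.

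\textit{Constrained controllability.} Real eigenvalues obstruct controllability under conic constraints \citep{brammer1972,aubin1986,kaba2015}. These are qualitative tests for finite-dimensional systems without disturbances. Our spectrum is an analogue on the space of causal feedback laws, and the position of its points determines the time.

\textit{Techniques.} Discounted summation of constraints is standard in the theory of efficient growth \citep{cass1972}. Our algorithm is a quasi-static deformation in the spirit of \citet{coron2004}, taken along exponential solutions instead of equilibria. Passing from positive values of polynomials to positive coefficients goes back to Poincar\'e and P\'olya; see \citet{einsiedler2003} for a version for modules.

\nbf{Notations.} For a vector-valued function $f$, let $\|f\|=\sup_h\|f(h)\|_\infty$. Inequalities between functions hold in every entry and at every argument. A scalar added to a vector is added to each entry. We use the conventions $1/0=\infty$ and $1/\log\infty=0$.

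\section{Problem formulation}

Consider a known system with $x_t\in\R^n$, $u_t\in\R^m$ and $p$ constraints:
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad Cx_t+Du_t\le d,\qquad w_t\in\W=\{w:\|w\|_\infty\le w_{\max}\}.
\end{equation}
Throughout, $(A,B)$ is stabilizable and the constraint polytope is bounded.

\nbf{Policies.} The history at stage $t$ is $h_t=(w_{t-1},w_{t-2},\dots)$. For a history $h=(h[1],h[2],\dots)\in\W^{\mathbb N}$, let $Sh=(h[2],h[3],\dots)$, so that $Sh_t=h_{t-1}$. A \emph{law} is any bounded function of the history. The delay of a law $f$ is $Zf=f\circ S$. A \emph{policy} is a pair of laws $\pi=(x^\pi,u^\pi)$ with
\[
x^\pi=Z(Ax^\pi+Bu^\pi)+h[1].
\]
It describes a time-invariant closed loop in steady state. Stabilizing gains $u_t=-Kx_t$ are policies. So are disturbance-action policies (DAPs) $u_t=\sum_{k=1}^HM[k]w_{t-k}$ when $A$ is stable. Convex combinations of policies are policies.

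The \emph{slack} of $\pi$ is $s^\pi=d-Cx^\pi-Du^\pi$. The policy is \emph{safe} if $s^\pi\ge0$, and \emph{strictly safe} if $s^\pi$ is bounded below by a positive constant.

\begin{definition}[Transit time]
A transit of length $\tau\ge0$ from $\pi$ to $\pi'$ is a sequence of laws $(x_t,u_t)_{t\in\mathbb Z}$ that satisfies
\begin{equation}\label{eq:dyn}
x_t=Z(Ax_{t-1}+Bu_{t-1})+h[1],
\end{equation}
equals $\pi$ for $t<0$, and equals $\pi'$ for $t\ge\tau$. It uses margin $\epsilon\ge0$ if $Cx_t+Du_t\le d+\epsilon$ for all $t$. The least length of such a transit is $\tau_\epsilon(\pi,\pi')$, or $\infty$ if there is none.
\end{definition}

Thus $d+\epsilon$ is the hard bound, and the policies are designed for the tightened bound $d$. The margin plays the role of $\epsilon_v$ in \citet{li2021safe}, except that we apply it to all rows. Any causal controller may carry out the transit, but the deadline must hold for all disturbances. Concatenating transits shows that $\tau_\epsilon$ satisfies the triangle inequality.

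\nbf{Assumptions.} Except in Theorem~\ref{thm:slow}, we assume strict feasibility, as \citet{li2021safe} do.

\begin{assumption}\label{ass}
There are a policy $\pi_F$ and a constant $\sigma>0$ with $s^{\pi_F}\ge\sigma$.
\end{assumption}

We call $\tau_\epsilon(\pi,\pi_F)$ the \emph{exit time} of $\pi$ and $\tau_\epsilon(\pi_F,\pi)$ its \emph{entry time}. They correspond to the two legs of SafeTransit with $\pi_F$ as the intermediate policy.

\section{Preliminaries}

\subsection{Deadbeat Coordinates}

Let $\mathcal R$ be the reachable subspace of $(A,B)$. Choose $K_0$ such that $A_0=A-BK_0$ is nilpotent on $\mathcal R$. Define
\[
G_0=D,\qquad G_j=(C-DK_0)A_0^{j-1}B\quad(1\le j\le n),\qquad P_j=G_jZ^j .
\]
For a sequence of laws $v=(v_t)$ and a number $\rho>0$, write
\[
(P*v)_t=\sum_{j=0}^nP_jv_{t-j},\qquad P(\rho)=\sum_{j=0}^n\rho^{-j}P_j .
\]
For a policy $\pi$, let $v^\pi=u^\pi+K_0x^\pi$. The following standard change of variables removes the dynamics.

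\begin{lemma}[Coordinates]\label{lem:coord}
Fix a policy $\pi$. The map $v_t=u_t+K_0x_t-v^\pi$ is a bijection from uniformly bounded solutions of \eqref{eq:dyn} to uniformly bounded sequences of $\R^m$-valued laws. Under this map,
\begin{equation}\label{eq:coord}
x_t=x^\pi+\sum_{j=1}^nA_0^{j-1}BZ^jv_{t-j},\qquad d-Cx_t-Du_t=s^\pi-(P*v)_t .
\end{equation}
In particular, $P(1)(v^{\pi'}-v^\pi)=s^\pi-s^{\pi'}$ for every policy $\pi'$.
\end{lemma}

\subsection{The Spectrum of a Safe Policy}

\begin{definition}[Spectrum]
A rate $\rho>0$ is \emph{regular} for a safe policy $\pi$ if there are a law $V$ and a constant $c>0$ with
\begin{equation}\label{eq:witness}
P(\rho)V\le s^\pi-c .
\end{equation}
We call $V$ a \emph{witness} for $\rho$. The \emph{spectrum} $\Sigma(\pi)$ is the set of rates that are not regular. Put
\[
\rho_+(\pi)=\inf\big(\Sigma(\pi)\cap(1,\infty)\big),\qquad \rho_-(\pi)=\sup\big(\Sigma(\pi)\cap(0,1)\big),
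\]
with $\inf\emptyset=\infty$ and $\sup\emptyset=0$.
\end{definition}

If $V$ is a witness, the perturbation $v_t=\rho^tV$ has slack at least $c\rho^t$ as long as $\rho^t\le1$. The regular rates form an open set, and $v^{\pi_F}-v^\pi$ is a witness for $1$. Hence $\rho_-<1<\rho_+$.

The spectrum does not depend on $K_0$. Indeed, the substitution $V=\nu+K_0\xi$ turns \eqref{eq:witness} into $C\xi+D\nu\le s^\pi-c$, where $\xi$ takes values in $\mathcal R$ and $\rho\xi=Z(A\xi+B\nu)$.

\section{Safe Transit Algorithm}

To leave $\pi$, we spend the margin once, to start a perturbation of size $O(\epsilon)$. We let it grow at a rate $\bar\rho$ just below $\rho_+$. The difficulty is to stop the growth safely. We do so by lowering the rate gradually from $\bar\rho$ to $1$, always following a witness for the current rate.

\begin{lemma}[A family of witnesses]\label{lem:family}
Let $1<\bar\rho<\rho_+(\pi)$, and let $\bar V$ be any witness for $\bar\rho$. There are $c>0$ and a Lipschitz family of laws $(V_\rho)_{1\le\rho\le\bar\rho}$ such that
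\[
V_1=v^{\pi_F}-v^\pi,\qquad V_{\bar\rho}=\bar V,\qquad P(\rho)V_\rho\le s^\pi-c\quad\text{for all }\rho\in[1,\bar\rho].
\]
\end{lemma}

Let $b\ge1$ bound both $\|V_\rho\|$ and the Lipschitz constant of the family, and let $g=\sum_j\|G_j\|_\infty$.

\begin{algorithm}[h]
\caption{RateTransit (from $\pi$ to $\pi_F$)}\label{alg}
\DontPrintSemicolon
\KwIn{a margin $\epsilon\in(0,gb)$ and the family of Lemma~\ref{lem:family}.}
Set $k=\lceil\log(gb/\epsilon)/\log\bar\rho\rceil$ and $N=\lceil2n^2gb(\bar\rho-1)/c\rceil$. Label the current stage $-k$.\;
Set $\rho_t=\bar\rho$ for $t\le0$ and $\rho_t=1$ for $t\ge N$, and interpolate linearly in between.\;
Set $a_t=1$ for $t\ge N$, and $a_{t-1}=a_t/\rho_t$ for all $t$.\;
\For{$t=-k,\dots,N+n-1$}{
Apply $u_t=-K_0x_t+v^\pi(h_t)+a_tV_{\rho_t}(h_t)$.\;
}
Continue with $\pi_F$.\;
\end{algorithm}

Only the length $k$ of the growth phase depends on $\epsilon$. To enter $\pi$, we run the same construction with the clock reversed (Appendix~\ref{app:prep}). The resulting controller is still causal.

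\section{Theoretical Analysis}

\subsection{Exact Transit Rates}

\begin{theorem}[Exit and entry times]\label{thm:rate}
For every safe policy $\pi$,
\[
\lim_{\epsilon\downarrow0}\frac{\tau_\epsilon(\pi,\pi_F)}{\log(1/\epsilon)}=\frac1{\log\rho_+(\pi)},\qquad
\lim_{\epsilon\downarrow0}\frac{\tau_\epsilon(\pi_F,\pi)}{\log(1/\epsilon)}=\frac1{\log(1/\rho_-(\pi))}.
\]
Moreover, let $\rho\in\Sigma(\pi)$ and $\epsilon\ge0$. The exit time if $\rho>1$, or the entry time if $\rho<1$, is at least
\begin{equation}\label{eq:lower}
\log(1+\sigma/\epsilon)\big/|\log\rho| .
\end{equation}
\end{theorem}

\nbf{On the rate.} The limits do not depend on the choice of $\pi_F$. Regular rates beyond $\rho_+$ are of no use. In Example~\ref{ex:trap} below, every rate except $2$ is regular, so slack can be grown arbitrarily fast. Yet the exit takes about $\log_2(1/\epsilon)$ stages, because faster growth cannot be stopped safely.

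\begin{corollary}[Two arbitrary policies]\label{cor:pair}
Let $\pi,\pi'$ be safe, and put $c_+=1/\log\rho_+(\pi)$ and $c_-=1/\log(1/\rho_-(\pi'))$. Then $\tau_\epsilon(\pi,\pi')\le(c_++c_-+o(1))\log(1/\epsilon)$. If $(\pi+\pi')/2$ is strictly safe, then also $\tau_\epsilon(\pi,\pi')\ge(\max(c_+,c_-)-o(1))\log(1/\epsilon)$.
\end{corollary}

\subsection{Transit without a Margin}

By \eqref{eq:lower}, a policy with $\rho_+<\infty$ is a \emph{trap}: without a margin, no controller can guarantee to reach a strictly safe policy by any deadline. Apart from a finite-horizon condition, this is the only obstruction.

Say that $\pi$ \emph{can be loosened} if there are $J\ge0$, $c>0$ and laws $(q_t)$, zero for $t<0$, with
\begin{equation}\label{eq:loosen}
(P*q)_t\le s^\pi\quad(t<J),\qquad (P*q)_J\le s^\pi-c .
\end{equation}
In words, some controller stays safe until it attains strict slack at a single stage. Nothing is required afterwards. Say that $\pi$ \emph{can be loosened backward} if the same holds with each $P_j$ replaced by $P_{n-j}$.

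\begin{theorem}[No margin]\label{thm:zero}
Let $\pi$ be safe. Then $\tau_0(\pi,\pi_F)<\infty$ if and only if $\rho_+(\pi)=\infty$ and $\pi$ can be loosened. Likewise, $\tau_0(\pi_F,\pi)<\infty$ if and only if $\rho_-(\pi)=0$ and $\pi$ can be loosened backward.
\end{theorem}

\subsection{Computing the Spectrum}

Let $\pi$ be a safe linear policy, with $Cx^\pi+Du^\pi=\sum_{k\ge1}\Phi[k]h[k]$ for an absolutely summable $\Phi$. Write $\Phi_i[k]$ and $G_{j,i}$ for the $i$th rows. Row $i$ is \emph{active} if $w_{\max}\sum_k\|\Phi_i[k]\|_1=d_i$. Its slack then vanishes at the worst-case history
\[
h^i[k]=w_{\max}\sign(\Phi_i[k])^\top .
\]
Let $I$ be the set of active rows. For $i\in I$, the relative degree $r_i=\min\{j:G_{j,i}\ne0\}$ exists by Assumption~\ref{ass}. We call $\pi$ \emph{nondegenerate} if $\Phi_i[k]$ has no zero entry for $i\in I$ and $k>r_i$.\footnote{If $B\neq0$, almost every stabilizing gain $K$ is nondegenerate, simultaneously for all admissible $d$. Each entry of $\Phi_i[k]$ is a polynomial in $K$. It is nonzero because, for $K=-\lambda yz^\top$, the coefficient of $\lambda^{k-r_i}$ in $\Phi_i[k]$ is $(G_{r_i,i}y)(z^\top By)^{k-r_i-1}z^\top$.}

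Let $E=\{S^jh^i:i\in I,\ r_i\le j\le n\}$, a set of at most $p(n+1)$ sequences. For $\zeta\in(\R^m)^E$, define
\[
(\Gamma(\rho)\zeta)_i=\sum_{j=r_i}^n\rho^{-j}G_{j,i}\,\zeta(S^jh^i),\qquad i\in I .
\]

\begin{theorem}[Finite test]\label{thm:test}
Let $\pi$ be a nondegenerate safe linear policy.
\begin{enumerate}
\item[(i)] A rate $\rho$ is regular if and only if $\Gamma(\rho)\zeta<0$ has a solution. Hence $\Sigma(\pi)$ is a finite union of points and intervals.
\item[(ii)] $\tau_0(\pi,\pi_F)<\infty$ if and only if $\rho_+(\pi)=\infty$, and $\tau_0(\pi_F,\pi)<\infty$ if and only if $\rho_-(\pi)=0$.
\item[(iii)] If none of the sequences $S^nh^i$, $i\in I$, is periodic, then $\Sigma(\pi)=\emptyset$.
\end{enumerate}
\end{theorem}

For these policies, each leg either takes bounded time with no margin or takes $\Theta(\log(1/\epsilon))$ stages.

\nbf{On zeros.} Suppose that the only active rows are a pair $\pm(C_ix+D_iu)\le d_i$, and that $h^i[k]$ is constant for $k>r_i$. Then $E$ consists of two fixed points of $S$. By (i), $\Sigma(\pi)$ is the set of positive real zeros of $\sum_jz^{-j}G_{j,i}$. For controllable $(A,B)$, these are the positive invariant zeros of the constrained output. So in this case a real zero above $1$ obstructs the exit, and a zero in $(0,1)$ obstructs the entry.

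The examples below take $w_{\max}=1$.

\begin{example}[The optimal safe gain can be a trap]\label{ex:trap}
Let $x_{t+1}=2x_t+u_t+w_t$, with $|x|\le2$, $|u|\le5/2$ and stage cost $x^2+u^2$. The gain with closed-loop pole $\mu$ is safe exactly when $-1/7\le\mu\le1/3$. Under centered i.i.d.\ noise, its cost is proportional to $(1+(2-\mu)^2)/(1-\mu^2)$, which decreases on this interval. So the optimal safe gain is $K^*=5/3$. The gain $K_F=2$ has $\sigma=1/2$.

The input row has $\sum_jz^{-j}G_{j,i}=1-2/z$, so $\Sigma(K^*)=\{2\}$. Thus $K^*$ can be entered in finite time with no margin. Leaving it takes $(1+o(1))\log_2(1/\epsilon)$ stages, and is impossible at $\epsilon=0$.
\end{example}

\begin{example}[A DAP that cannot be switched off]
Consider the open-loop stable system $x^{(1)}_{t+1}=x^{(2)}_t+w^{(1)}_t$, $x^{(2)}_{t+1}=u_t+w^{(2)}_t$. Impose $|x^{(2)}-2x^{(1)}|\le11/2$, together with loose bounds on $x$ and $u$. The policy $u=0$ has peak $5$ and is strictly safe. The DAP $u_t=w^{(2)}_{t-1}/2$ has peak $11/2$, attained at $h[1]=(1,-1)$ and $h[k]=(1,1)$ for $k\ge2$.

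Here $Sh=S^2h$, so the active row of $P(2)V$ at $h$ is $-\frac12V(Sh)+\frac24V(S^2h)=0$ for every $V$. Hence $2\in\Sigma$, and the DAP cannot be switched off by any deadline without a margin.
\end{example}

\subsection{When Slow Variation Is Optimal}

Define $\dist(\pi,\pi')=n\sum_j\|P_j(v^{\pi'}-v^\pi)\|$.

\begin{theorem}[Uniform bound]\label{thm:uniform}
Let $\pi,\pi'$ be safe, let $\Delta=\dist(\pi,\pi')$, and let $L=\max(\sigma,\dist(\pi,\pi_F),\dist(\pi',\pi_F))$. For every $\epsilon>0$,
\[
\tau_\epsilon(\pi,\pi')\le\frac{6L}\sigma\log\Big(1+\frac{\sigma\Delta}{2L\epsilon}\Big)+3n .
\]
For all $\sigma,\Delta\in(0,1]$ there is a scalar instance with $\tau_\epsilon(\pi,\pi')\ge\frac L{3\sigma}\log\big(1+\frac{\sigma\Delta}{L\epsilon}\big)$ for every $\epsilon>0$.
\end{theorem}

The upper bound never exceeds $3\Delta/\epsilon+3n$, which is the order of slow variation, and it tends to this value as $\sigma\to0$. The next result covers that limit exactly.

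\begin{theorem}[Coefficient of $1/\epsilon$]\label{thm:slow}
Let $\pi,\pi'$ be safe, and let $v'=v^{\pi'}-v^\pi$. With or without Assumption~\ref{ass},
\[
\lim_{\epsilon\downarrow0}\epsilon\,\tau_\epsilon(\pi,\pi')=\inf\Big\{c\ge0:\ P(1)U-\sum_jjP_jv'\le\lambda s^\pi+c\ \text{ for some law $U$ and some }\lambda\ge0\Big\}.
\]
\end{theorem}

By Theorem~\ref{thm:uniform}, this limit is zero under Assumption~\ref{ass}. Appendix~\ref{app:slow} gives an instance where it equals $1$.

\section{Discussions and Future Work}

\nbf{Linear versus nonlinear transits.} Theorems~\ref{thm:rate}, \ref{thm:zero}, \ref{thm:uniform} and~\ref{thm:slow} remain true if all laws, including witnesses, are required to be linear. Their proofs use only delays and finite linear combinations. The spectrum can then be larger.

For instance, take $x_{t+1}=-2x_t+u_t+w_t$, with $|w|\le1$, $|x|\le2$ and $-3\le u\le5/2$, and the policy $u=5x/3$. The only active row has an alternating worst-case history $h$, and $\Gamma(\rho)\zeta=\zeta(h)+2\zeta(-h)/\rho$. So $\Sigma=\emptyset$, and a nonlinear controller exits with no margin. But linear laws are odd, so none is a witness for $\rho=2$. Every time-varying linear transit to $u=2x$ therefore needs at least $\log_2(1+1/(2\epsilon))$ stages.

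\nbf{Uncertain models.} Suppose $(A,B)$ is a fixed estimate within spectral distance $r$ of the true model, and $\|A^k\|_2\le\kappa(1-\gamma)^k$. Following \citet{li2021safe}, evaluate the input laws on the projected residuals $\hat w_t=\Pi_\W(x_{t+1}-Ax_t-Bu_t)$. Let $z_{\max}$ bound $\|(x,u)\|_2$ on the hard constraint set. While the constraints hold, the projection moves each residual by at most $rz_{\max}$. If the true and nominal states start equal, they thus differ by at most $\kappa rz_{\max}/\gamma$. By induction, a further tightening of $\|C\|_\infty\kappa rz_{\max}/\gamma$ makes any of our transits safe, whatever its speed. We make no new regret claim, since the $T^{2/3}$ term in \citet{li2021safe} also arises from estimation.

\nbf{Future work.} Three questions remain open here: (i) the exact constant when neither policy is strictly safe, which Corollary~\ref{cor:pair} gives within a factor of two if the midpoint is strictly safe; (ii) whether the loosening conditions in Theorem~\ref{thm:zero} are always redundant; (iii) a finite test for degenerate policies, such as DAPs with active input constraints.

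\appendix
\section*{Appendices}
\begin{itemize}
\item Appendix~\ref{app:prep} proves Lemmas~\ref{lem:coord} and~\ref{lem:family}, and explains how to reverse the clock.
\item Appendix~\ref{app:rate} proves Theorem~\ref{thm:rate} and Corollary~\ref{cor:pair}.
\item Appendices~\ref{app:zero} and~\ref{app:test} prove Theorems~\ref{thm:zero} and~\ref{thm:test}.
\item Appendix~\ref{app:slow} proves Theorems~\ref{thm:uniform} and~\ref{thm:slow}.
\end{itemize}
Unless stated otherwise, coordinates are taken relative to $\pi$, and $s=s^\pi$.

\section{Preparations}\label{app:prep}

\begin{proof}[Proof of Lemma~\ref{lem:coord}]
Let $\xi_t=x_t-x^\pi$. Then $u_t-u^\pi=v_t-K_0\xi_t$, and \eqref{eq:dyn} is equivalent to
\[
\xi_t=Z(A_0\xi_{t-1}+Bv_{t-1}).
\]
On $\R^n/\mathcal R$ this recursion has no input, and its matrix is Schur stable by stabilizability. Since $\xi_t$ is uniformly bounded as $t\to-\infty$, it takes values in $\mathcal R$. Iterating $n$ times gives the first identity in \eqref{eq:coord}, and the second follows from the definition of $G_j$.

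Conversely, for any bounded sequence $v$, the first identity defines a solution of the recursion, because $A_0^nB=0$. The last claim is the case of the constant solution $\pi'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
Choose a witness for every rate in $[1,\bar\rho]$, using the prescribed ones at the endpoints. By continuity of $P(\rho)$, each satisfies \eqref{eq:witness} with half its constant on a relatively open interval. Shrink these intervals so that each endpoint lies only in its own interval. Take a finite subcover and a subordinate Lipschitz partition of unity. Let $V_\rho$ be the resulting convex combination of witnesses, and let $c$ be the least of the halved constants.
\end{proof}

\nbf{Paths and reversal.} A \emph{path} of length $N$ to $\pi'$ is a sequence of laws that, up to a shift of the index, equals $0$ for $t<0$ and $v^{\pi'}-v^\pi$ for $t\ge N$. By Lemma~\ref{lem:coord}, such a path satisfies
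\begin{equation}\label{eq:path}
(P*v)_t\le s+\epsilon\ \text{ for all }t\quad\Longrightarrow\quad\tau_\epsilon(\pi,\pi')\le N+n .
\end{equation}
Let $\tilde P_j=P_{n-j}$ and $\tilde v_t=v_{-t}$. Then
\begin{equation}\label{eq:rev}
(\tilde P*\tilde v)_t=(P*v)_{n-t},\qquad \tilde P(\rho)=\rho^{-n}P(1/\rho).
\end{equation}
So \eqref{eq:path} with $\tilde P$ in place of $P$ bounds $\tau_\epsilon(\pi',\pi)$. Also, $\rho$ is regular for $\tilde P$ exactly when $1/\rho$ is regular for $P$. Reversal changes only the order in which the laws are used, and each law remains a function of past disturbances.

Lemma~\ref{lem:family} and the path constructions in Appendices~\ref{app:rate}, \ref{app:zero} and~\ref{app:slow} treat the $P_j$ only as bounded linear operators with sum $P(1)$. They therefore apply to $\tilde P$ without change.

\section{Exact Transit Rates}\label{app:rate}

\begin{lemma}[Safe deceleration]\label{lem:ramp}
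With $N$, $\rho_t$ and $a_t$ as in Algorithm~\ref{alg}, let $v_t=a_tV_{\rho_t}$ for all $t\in\mathbb Z$. Then $(P*v)_t\le s$ for all $t$. Moreover, $v_t=a_0\bar\rho^{\,t}\bar V$ for $t\le0$, where $0<a_0\le1$, and $v_t=v^{\pi_F}-v^\pi$ for $t\ge N$.
\end{lemma}

\begin{proof}
Consecutive rates differ by at most $\delta=(\bar\rho-1)/N$, and all rates are at least $1$. For $0\le j\le n$, the ratio $a_{t-j}/a_t=\prod_{i=0}^{j-1}\rho_{t-i}^{-1}$ is therefore at most $1$ and lies within $n^2\delta$ of $\rho_t^{-j}$. Also $\|V_{\rho_{t-j}}-V_{\rho_t}\|\le bn\delta$. Hence
\[
\big\|a_t^{-1}(P*v)_t-P(\rho_t)V_{\rho_t}\big\|\le2n^2gb\,\delta\le c .
\]
By Lemma~\ref{lem:family}, $(P*v)_t\le a_ts$. This is at most $s$, since $a_t\le1$ and $s\ge0$. The other claims follow from the definitions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Upper bounds.} Algorithm~\ref{alg} uses the sequence of Lemma~\ref{lem:ramp}, with $v_t$ replaced by $0$ for $t<-k$. This changes each $(P*v)_t$ by at most $gb\bar\rho^{-k}\le\epsilon$. By \eqref{eq:path},
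\[
\tau_\epsilon(\pi,\pi_F)\le k+N+n=\frac{\log(1/\epsilon)}{\log\bar\rho}+O(1),
\]
where the constant depends on $\bar\rho$ but not on $\epsilon$. Let $\epsilon\downarrow0$ and then $\bar\rho\uparrow\rho_+$. The bound on the entry time follows by reversal.

\emph{Lower bounds.} Let $\rho\in\Sigma(\pi)$. Take a transit of length $\tau$ with margin $\epsilon$, from $\pi$ to $\pi_F$ if $\rho>1$ and from $\pi_F$ to $\pi$ if $\rho<1$. Let $v$ be its coordinates. Let $\mathcal T=\{t\ge0\}$ in the first case and $\mathcal T=\{t<\tau\}$ in the second. Outside $\mathcal T$ the transit equals $\pi$, so both $v_t$ and $(P*v)_t$ vanish there.

In both cases $\Lambda=\sum_{t\in\mathcal T}\rho^{-t}$ is finite. The law $V=\Lambda^{-1}\sum_{t\in\mathbb Z}\rho^{-t}v_t$ satisfies
\[
P(\rho)V=\Lambda^{-1}\sum_{t\in\mathbb Z}\rho^{-t}(P*v)_t=\Lambda^{-1}\sum_{t\in\mathcal T}\rho^{-t}(P*v)_t .
\]
For $0\le t<\tau$ we have $(P*v)_t\le s+\epsilon$. At the other stages of $\mathcal T$ the transit equals $\pi_F$, so $(P*v)_t\le s-\sigma$. Those stages have total weight $\omega=e^{-\tau|\log\rho|}$. Therefore
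\[
P(\rho)V\le s+(1-\omega)\epsilon-\omega\sigma .
\]
Since $\rho$ has no witness, $(1-\omega)\epsilon\ge\omega\sigma$. This is impossible for $\epsilon=0$, and otherwise gives $1/\omega\ge1+\sigma/\epsilon$. So \eqref{eq:lower} holds.

The spectrum is closed in $(0,\infty)$, so we may take $\rho=\rho_+$ when $\rho_+<\infty$, and $\rho=\rho_-$ when $\rho_->0$. In the remaining cases the claimed limit is $0$ and the upper bound suffices.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pair}]
The upper bound is the triangle inequality through $\pi_F$. For the lower bound, let $\bar\pi=(\pi+\pi')/2$ and take a transit from $\pi$ to $\pi'$. Its average with $\pi$ is a transit from $\pi$ to $\bar\pi$. Its average with $\pi'$ is a transit from $\bar\pi$ to $\pi'$. Neither is longer or uses a larger margin. Apply Theorem~\ref{thm:rate} with $\pi_F=\bar\pi$.
\end{proof}

\section{Transit without a Margin}\label{app:zero}

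\begin{proof}[Proof of Theorem~\ref{thm:zero}]
\emph{Necessity.} The spectral conditions follow from \eqref{eq:lower}. The coordinates of an exit with no margin satisfy \eqref{eq:loosen} for large $J$. By \eqref{eq:rev}, the reversed and shifted coordinates of an entry satisfy the backward condition.

\emph{Sufficiency.} By reversal, it suffices to treat the exit. We use $q$ from \eqref{eq:loosen} to start an exponential perturbation without a margin.

Set $q_t=0$ for $t>J$, which preserves \eqref{eq:loosen}. Let $y_t=(P*q)_t$. Choose $\bar\rho>1$ so large that $\max_t\|y_t\|/(\bar\rho-1)\le c/2$. Define
\[
\Lambda=\sum_{l=0}^J\bar\rho^{-l},\qquad
\hat v_t=\frac1\Lambda\sum_{l\le t}\bar\rho^{\,t-l}q_l,\qquad
\bar V=\frac1\Lambda\sum_{l=0}^J\bar\rho^{-l}q_l .
\]
Then $\hat v_t=0$ for $t<0$, and $\hat v_t=\bar\rho^{\,t}\bar V$ for $t\ge J$. Also $(P*\hat v)_t=\Lambda^{-1}\bar\rho^{\,t}\sum_{l=0}^t\bar\rho^{-l}y_l$. In this sum, the terms with $l>J$ contribute at most $c\bar\rho^{-J}/2$. So \eqref{eq:loosen} and $s\ge0$ give
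\begin{equation}\label{eq:start}
(P*\hat v)_t\le\bar\rho^{\,t}s\quad\text{for all }t,\qquad
(P*\hat v)_t\le\bar\rho^{\,t}\Big(s-\frac{c\bar\rho^{-J}}{2\Lambda}\Big)\quad\text{for }t\ge J .
\end{equation}
At $t=J+n$ the left side equals $\bar\rho^{\,t}P(\bar\rho)\bar V$. Hence $\bar V$ is a witness for $\bar\rho$.

Since $\rho_+=\infty$, Lemmas~\ref{lem:family} and~\ref{lem:ramp} apply to this $\bar V$ and give a sequence $v$. Define
\[
v'_t=a_0\bar\rho^{-J-n}\hat v_{t+J+n}\quad(t\le0),\qquad v'_t=v_t\quad(t>0).
\]
Then $v'_t=v_t$ for all $t\ge-n$, so $(P*v')_t=(P*v)_t\le s$ for $t\ge0$. For $t<0$, \eqref{eq:start} gives $(P*v')_t\le a_0\bar\rho^{\,t}s\le s$. Finally, $v'_t=0$ for $t<-J-n$. Thus $v'$ is a path to $\pi_F$, and \eqref{eq:path} applies with $\epsilon=0$.
\end{proof}

\section{Computing the Spectrum}\label{app:test}

If $I=\emptyset$, then $\pi$ is strictly safe, and Theorem~\ref{thm:test} follows by taking $V=0$ and $q=0$. Assume $I\ne\emptyset$.

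By nondegeneracy, all entries of the sequences in $E$ are $\pm w_{\max}$. Choose $k_0$ such that distinct members of $E$ differ among their first $k_0$ terms. For $\zeta\in(\R^m)^E$, define a law $\mathcal L\zeta$ as follows. If the first $k_0$ terms of $h$ have the same signs as those of some $e\in E$, let $\mathcal L\zeta(h)=\zeta(e)$. Otherwise let $\mathcal L\zeta(h)=0$.

\begin{lemma}[Localization]\label{lem:local}
There is $c_0>0$ such that every row $i$ and history $h$ satisfy at least one of the following:
\begin{enumerate}
\item[(a)] $s_i(h)\ge c_0$;
\item[(b)] $i\in I$, and $\mathcal L\zeta(S^jh)=\zeta(S^jh^i)$ for all $\zeta$ and all $r_i\le j\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Inactive rows have uniformly positive slack. For $i\in I$,
\[
s_i(h)=\sum_{k,l}\big(w_{\max}|\Phi_{il}[k]|-\Phi_{il}[k]h_l[k]\big)
\]
is a sum of nonnegative terms. If $h[k]$ and $h^i[k]$ have the same signs for $r_i<k\le n+k_0$, then (b) holds. Otherwise some term in this range is at least $w_{\max}|\Phi_{il}[k]|$. These finitely many numbers are positive, so (a) holds.
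\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
(i) Let $V$ be a witness. Evaluating row $i$ of \eqref{eq:witness} at $h^i$ shows that $\zeta=V|_E$ satisfies $\Gamma(\rho)\zeta<0$.

Conversely, given such a $\zeta$, let $V=\eta\mathcal L\zeta$, with $\eta>0$ so small that $\|P(\rho)V\|\le c_0/2$. Row $i$ of $s-P(\rho)V$ at $h$ is at least $c_0/2$ in case (a). It is at least $-\eta(\Gamma(\rho)\zeta)_i>0$ in case (b). So $V$ is a witness. The set $\Sigma(\pi)$ is then semialgebraic by the Tarski--Seidenberg theorem.

(ii) Suppose $\rho_+=\infty$. By Theorem~\ref{thm:zero}, it suffices to show that $\pi$ can be loosened. The matrix $\Gamma(1/\beta)$ is polynomial in $\beta$. Order the field $\R(\beta)$ by the sign as $\beta\downarrow0$. Gordan's alternative holds over any ordered field. It gives either a vector $\zeta(\beta)$ with $\Gamma(1/\beta)\zeta(\beta)<0$, or a nonzero $\lambda(\beta)\ge0$ with $\lambda(\beta)^\top\Gamma(1/\beta)=0$. Evaluated at a small real $\beta>0$, the second option would contradict (i), since $1/\beta$ is regular.

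So the first option holds. After multiplying by the square of a common denominator, $\zeta(\beta)$ is polynomial. Each entry $f_i(\beta)=\sum_lf_{i,l}\beta^l$ of $\Gamma(1/\beta)\zeta(\beta)$ has a negative lowest-order coefficient. Let $J$ be the largest of these lowest orders.

The $t$th Taylor coefficient of $f_i(\beta)/(1-\mu\beta)$ is $\sum_{l\le t}f_{i,l}\mu^{t-l}$. For large $\mu$, it is nonpositive for all $t\le J$ and negative for $t=J$, for every $i\in I$. Let $\zeta_t$ be the Taylor coefficients of $\zeta(\beta)/(1-\mu\beta)$. Set $q_t=\eta\mathcal L\zeta_t$ for $0\le t\le J$, and $q_t=0$ otherwise.

In case (b), row $i$ of $(P*q)_t$ at $h$ is $\eta$ times the coefficient above, for $t\le J$. In case (a), it is at most $c_0/2$ if $\eta$ is small. This proves \eqref{eq:loosen}. If $\rho_-=0$, the same argument with the polynomial matrix $\beta^n\Gamma(\beta)$ proves the backward condition.

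(iii) No member of $E$ is periodic, since periodicity of $S^jh^i$ implies that of $S^nh^i$. As $E$ is finite, $\ell(e)=\min\{k:S^ke\notin E\}$ is therefore finite for each $e\in E$. For $r_i\le j\le n$ we have $\ell(S^jh^i)=\ell(S^nh^i)+n-j$.

The rate $1$ is regular, so $\Gamma(1)\zeta<0$ for some $\zeta$. Given $\rho>0$, let $\zeta'(e)=\rho^{-\ell(e)}\zeta(e)$. Then
\[
(\Gamma(\rho)\zeta')_i=\rho^{-\ell(S^nh^i)-n}(\Gamma(1)\zeta)_i<0 .
\]
By (i), $\rho$ is regular.
\end{proof}

\section{When Slow Variation Is Optimal}\label{app:slow}

\begin{lemma}[Moving along a segment]\label{lem:segment}
Let $s^{\pi_0}\ge\sigma_0$ and $s^{\pi_1}\ge\sigma_1$, where $0\le\sigma_0\le\sigma_1$, and let $\dist(\pi_0,\pi_1)\le\ell$ with $\ell>0$. Let $a_t$ be nondecreasing, equal to $0$ for $t<0$ and to $1$ for $t\ge N$. Suppose that for all $t$,
\[
\ell(a_t-a_{t-1})\le\epsilon+\sigma_0+(\sigma_1-\sigma_0)a_{t-1}.
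\]
Then both $\tau_\epsilon(\pi_0,\pi_1)$ and $\tau_\epsilon(\pi_1,\pi_0)$ are at most $N+n$.
\end{lemma}

\begin{proof}
Use coordinates relative to $\pi_0$, and let $v_t=a_t(v^{\pi_1}-v^{\pi_0})$. Then
\[
s^{\pi_0}-(P*v)_t=(1-a_t)s^{\pi_0}+a_ts^{\pi_1}+\sum_j(a_t-a_{t-j})P_j(v^{\pi_1}-v^{\pi_0}).
\]
Let $\bar\sigma=\sigma_0+(\sigma_1-\sigma_0)a_t$. The first two terms add up to at least $\bar\sigma$. By monotonicity, $0\le a_t-a_{t-j}\le n(\epsilon+\bar\sigma)/\ell$, so the last sum has norm at most $\epsilon+\bar\sigma$. Apply \eqref{eq:path} and its reversed form.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
If $\Delta=0$, the path of length $0$ satisfies \eqref{eq:path}. Otherwise let $\alpha=\Delta/(2L)\in(0,1]$ and $z=\alpha\sigma/\epsilon$. We travel from $\pi$ to $(1-\alpha)\pi+\alpha\pi_F$, then to $(1-\alpha)\pi'+\alpha\pi_F$, and then to $\pi'$. On each leg we take the largest steps that Lemma~\ref{lem:segment} allows.

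On the outer legs, take $\sigma_0=0$, $\sigma_1=\alpha\sigma$ and $\ell=\alpha L$. Then $\epsilon+\alpha\sigma a_t$ grows by the factor $1+\sigma/L$ per stage until $a_t=1$. Since $\sigma\le L$,
\[
N\le\frac{\log(1+z)}{\log(1+\sigma/L)}\le\frac{2L}\sigma\log(1+z).
\]
On the middle leg, take $\sigma_0=\sigma_1=\alpha\sigma$ and $\ell=\Delta$. Then
\[
N\le\frac\Delta{\epsilon+\alpha\sigma}=\frac{2L}\sigma\cdot\frac z{1+z}\le\frac{2L}\sigma\log(1+z).
\]
Adding the three legs proves the upper bound.

For the lower bound, consider
\begin{equation}\label{eq:family}
x_{t+1}=(1+\sigma)x_t+u_t+w_t,\qquad |w|\le1,\quad |x|\le3,\quad |u|\le1+2\sigma .
\end{equation}
Let $\pi$ be the gain $\frac12+\sigma$, and let $\pi_F$ be the gain $K_0=1+\sigma$. Then $\pi$ is safe, $s^{\pi_F}\ge\sigma$, $v^{\pi_F}=0$ and $v^\pi=x^\pi/2$. Hence $\dist(\pi,\pi_F)=2+\sigma$.

At the history $h\equiv1$, the row $-u\le1+2\sigma$ has zero slack, and this row of $P(\rho)V$ equals $((1+\sigma)/\rho-1)V(h)$. So $1+\sigma\in\Sigma(\pi)$.

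Let $L=2+\sigma$ and $\pi'=(1-\Delta/L)\pi+(\Delta/L)\pi_F$. This policy is at distance $\Delta$ from $\pi$ and has slack at least $\sigma\Delta/L$. Apply \eqref{eq:lower} with $\pi'$ as the strictly safe policy, and use $\log(1+\sigma)\le\sigma$ and $L\le3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Denote the infimum by $c_*$. It is finite, as the choice $U=0$, $\lambda=0$ shows.

\emph{Lower bound.} Take a transit of length $\tau$ with margin $\epsilon$ and coordinates $v$. Let $N=\tau+n$ and $U=\sum_{t=0}^{N-1}v_t$. Then $\sum_{t=0}^{N-1}v_{t-j}=U-jv'$ for $0\le j\le n$. Summing $(P*v)_t\le s+\epsilon$ over $0\le t<N$ gives
\[
P(1)U-\sum_jjP_jv'\le Ns+N\epsilon .
\]
Hence $c_*\le(\tau+n)\epsilon$.

\emph{Upper bound.} Let $(c,U,\lambda)$ be feasible, and let $\eta>0$. Choose a smooth function $\phi$ with $0\le\phi'\le1+\eta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $a_t=\phi(t/N)$, $b_t=\phi'(t/N)/N$ and $v_t=a_tv'+b_tU$. This is a path of length $N$ to $\pi'$. By Taylor expansion and $P(1)v'\le s$, uniformly in $t$,
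\begin{align*}
(P*v)_t&=a_tP(1)v'+b_t\Big(P(1)U-\sum_jjP_jv'\Big)+O(N^{-2})\\
&\le(a_t+\lambda b_t)s+cb_t+O(N^{-2}).
\end{align*}
Also $a_t+\lambda b_t=\phi((t+\lambda)/N)+O(N^{-2})\le1+O(N^{-2})$. So the path uses margin at most $c(1+\eta)/N+O(N^{-2})$. For small $\epsilon$, this is at most $\epsilon$ when $N=\lceil(c(1+\eta)+\eta)/\epsilon\rceil$. Apply \eqref{eq:path}, and let $\eta\downarrow0$ and $c\downarrow c_*$.
\end{proof}

For an instance with $c_*>0$, take \eqref{eq:family} with $\sigma=0$, and let $\pi$ and $\pi'$ be the gains $\frac12$ and $1$. The row $-u\le1$ at $h\equiv1$ forces $c\ge1$, and the choice $U=0$, $\lambda=0$ attains $c=1$. Thus $\tau_\epsilon(\pi,\pi')=(1+o(1))/\epsilon$.

\end{document}
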